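# FlipBatch: Batch Selection from a Zero Head Simulates Head-Optimal In-Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair batch selection leaves the data, the loss, and the optimizer untouched. It appears weaker than in-processing, because a sampler cannot give an example negative weight. We show how to overcome this obstacle in fine-tuning. Consider a binary classifier with a smooth backbone of any architecture and a linear head initialized at zero, trained by plain minibatch SGD on the logistic loss. Take any in-processing gradient flow on a differentiable objective of the logits that keeps its head optimal. If the features along this flow do not linearly separate the labels, even weakly, then our sampler FlipBatch brings SGD within $\varepsilon$ of the same backbone and head direction. It needs $O(\varepsilon^{-2})$ steps to succeed with probability $0.99$, at any batch size, and it reproduces the logits up to a known positive scale. If no linear probe along the flow is error-free on the population, a reserve of extra examples secures the condition on the features, even when the network fits its training set. More generally, the sampler can follow every feature update that satisfies $K(K+1)/2$ linear equations, where $K$ is the number of features. For small heads and small steps, these equations are also necessary in the unconstrained-features model.

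## 1 Introduction

Fairness requirements often reach a machine learning system after its training code is in use. In-processing methods meet them by rewriting the objective with penalties, constraints, or adversaries (Kamishima et al., 2012; Zafar et al., 2017; Zhang et al., 2018). FairBatch (Roh et al., 2021) changes only the sampler. In experiments it competes with in-processing and improves pre-trained networks by fine-tuning. Its guarantee covers one disparity and an exactly solved inner problem, and it leaves criteria such as individual fairness to future work.

How much is lost by controlling only the sampler? A fairness objective may ask for some examples to be fitted *worse*, which amounts to giving them negative weights. When the per-example gradients are linearly independent, as is typical in large networks, no sampling distribution produces such a gradient. General methods therefore relabel examples (Agarwal et al., 2018) or allow negative weights (Maheshwari and Perrot, 2023). For overparameterized models, existing theory even suggests that reweighting accomplishes little (Zhai et al., 2023).

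Our main contribution is a sampler, FlipBatch, that creates negative weights over several steps. The backbone's gradient is proportional to the head. If the head is reversed, the same example with the same label pushes the backbone in the opposite direction. A small head can be reversed by batch selection alone whenever the two classes overlap in feature space. FlipBatch does this repeatedly, and arranges for the unwanted pushes to cancel.

For smooth backbones with overlapping features, we prove the following.

- **Full batches.** Three weighted gradient steps, at any fixed learning rate, reproduce one small head-optimal in-processing step up to second order (Theorem 1).
- **Minibatches.** Plain SGD follows any *balanced* path of backbones to accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ steps (Theorem 2). Balanced paths include head-optimal in-processing for every differentiable criterion of the logits, whether it concerns groups or individuals. Since the backbone itself is reproduced, test-time predictions carry over (Corollary 1).
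- **Overlap.** Extra examples, whose number is linear in $K$ for fixed error and margin, secure overlap whenever linear probes make errors on the population (Proposition 2).
- **Necessity.** With small heads and small steps, neither balance nor overlap can be dropped (Theorem 3).

Throughout, labels are binary and the head starts at zero, a common choice in fine-tuning (Dosovitskiy et al., 2021). The sampler sets per-example probabilities and may change them at every step, so it has finer control than FairBatch's group ratios. The final logits are small, which does not affect predicted labels. All results are theoretical.

**Notation.** There are $m$ examples $(x_i,y_i)$ with $y_i\in\{-1,1\}$, and $Y=\operatorname{diag}(y_1,\dots,y_m)$. The logit at $x$ is $a\cdot h(x;\theta)$, with head $a\in\mathbb R^K$ and backbone parameter $\theta$. A bias is a constant feature. We write $h_i(\theta)=h(x_i;\theta)$, denote its Jacobian by $Dh_i$, and let $H(\theta)\in\mathbb R^{m\times K}$ have rows $h_i$. For $s\in\mathbb R^m$ and for $B\in\mathbb R^{m\times K}$ with rows $B_i$, put
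$$D(s)=\sum_i s_i\,Dh_i(\theta)^\top,\qquad F(\theta,B)=\sum_i Dh_i(\theta)^\top B_i,\qquad |B|=\sum_i\|B_i\|.$$
Thus $F(\theta,B)$ is the result of backpropagating $B$ from the features. We write $\operatorname{sym}(S)=(S+S^\top)/2$. Unmarked norms are Euclidean or operator norms.

## 2 In-Processing as a Target for Batch Selection

We first describe what a sampler controls, and then the training runs that it should imitate.

**What the sampler controls.** The trainer uses the loss $\log(1+e^{-y_i a\cdot h_i})$, a constant learning rate $\eta$, and a batch size $b\ge1$. It draws $b$ indices independently from a distribution $p$ chosen by the sampler. It then adds to $(a,\theta)$ the batch average of
$$\eta\,\sigma_i(a,\theta)\,y_i\,\big(h_i,\;Dh_i^\top a\big),\qquad \sigma_i(a,\theta)=\frac1{1+e^{y_i a\cdot h_i(\theta)}}. \tag{1}$$
Given nonzero weights $q\ge0$, the sampler can choose $p_i=q_i/(\sigma_iZ)$, where $Z=Z(q)=\sum_iq_i/\sigma_i$. The expected step is then
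$$\frac{\eta}{Z(q)}\,\big(H^\top Yq,\;D(Yq)\,a\big). \tag{2}$$
A *weighted full-batch step* is this expected step.

**Assumption 1.** There are an open set $\Theta$ and constants $G>0$, $\rho\in(0,1]$ such that, on $\Theta$:

1. *Smoothness.* $\|h_i\|\le G$, and both $h_i$ and $Dh_i$ are $G$-Lipschitz.
2. *Overlap.* The convex hull of the vectors $y_ih_i(\theta)$ contains the closed ball of radius $\rho G$ about the origin.

Smoothness holds on bounded sets for every $C^2$ backbone, including convolutional networks and transformers built from smooth operations. Exact ReLU is not covered. Overlap is equivalent to $\max_i y_i\,v\cdot h_i\ge\rho G$ for all unit vectors $v$. It quantifies the condition under which logistic regression on the features has a unique finite solution (Albert and Anderson, 1984). It involves only the $K$ features, so the backbone may have far more parameters than there are examples.

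We fix $r>0$ and call $\theta$ *interior* if the open ball of radius $r/2$ about it lies in $\Theta$.

**Balanced paths.** A Lipschitz path $\bar\theta:[0,T]\to\Theta$ is *balanced*, with drive $B(t)$ and bound $\Lambda>0$, if $B$ is measurable and for almost every $t$,
$$\bar\theta'(t)=F(\bar\theta(t),B(t)),\qquad |B(t)|\le\Lambda,\qquad \operatorname{sym}\big(H(\bar\theta(t))^\top B(t)\big)=0. \tag{3}$$
The last condition imposes $K(K+1)/2$ linear equations on the $mK$ entries of $B$. It involves neither the labels nor any sign constraint.

**In-processing with an optimal head.** Let $R_t:\mathbb R^m\to\mathbb R$ be a differentiable objective of the logits, possibly nonconvex and time-dependent. A *head-optimal run* is a pair $(\bar a(t),\bar\theta(t))$ satisfying
$$\bar\theta'=-\nabla_\theta\, R_t\big(H(\bar\theta)\bar a\big),\qquad \nabla_a\, R_t\big(H(\bar\theta)\bar a\big)=0, \tag{4}$$
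with $\|\nabla R_t\|_1\|\bar a\|$ bounded along the run. Only stationarity of the head is required. Training in this way is known as variable projection (Golub and Pereyra, 1973). For a fixed objective, its rest points are exactly the stationary points of the joint problem in $(a,\theta)$.

The drive of (4) is $B=-\nabla R_t\,\bar a^\top$. The second equation says that $H^\top\nabla R_t=0$, so $H^\top B=0$. Hence **every head-optimal run is balanced**.

**Fairness criteria.** The objective $R_t$ can combine any differentiable loss with:

- smooth penalties or Lagrangian terms for equal opportunity, equalized odds, or demographic parity, with any number of groups and multipliers of either sign;
- an individual-fairness penalty $\sum_{i,j}\omega_{ij}(f_i-f_j)^2$ on the logits $f$ (Berk et al., 2017);
- the loss of an adversary that reads the logits.

The loss may also use repaired labels in place of the $y_i$.

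**Beyond objectives of the logits.** Suppose that $\Phi$ is differentiable and $\Phi(HM)=\Phi(H)$ for all invertible $M$. Differentiating at $M=I$ gives $H^\top\nabla\Phi(H)=0$, so the gradient flow of $\Phi(H(\theta))$ is balanced. An example is a penalty on how well the best linear probe predicts the sensitive attribute from the features.

## 3 Update Rule of FlipBatch

We treat weighted full batches first, where the mechanism is easiest to see, and then minibatches. Both rules split a signed weight vector into two nonnegative ones that move the head in opposite directions.

**Lemma 1 (Splitting).** *Let $\theta\in\Theta$ and $\|s\|_1\le1$. Under Assumption 1, there are $q(s),q(-s)\ge0$, with $\ell_1$ norms in $[1,2]$, such that*
$$Y\big(q(s)-q(-s)\big)=\rho s,\qquad H^\top Yq(\pm s)=\pm\tfrac\rho2H^\top s .$$

*Proof.* Let $\hat s$ have entries $|s_i|$. The vector $-\frac\rho2H^\top Y\hat s$ has norm at most $\rho G/2$. By overlap, it equals $H^\top Y\nu$ for a probability vector $\nu$. Put $q(\pm s)=\rho(\pm Ys)_++\nu$. Both identities follow from $(\pm Ys)_+=(\hat s\pm Ys)/2$. ∎

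### 3.1 Update Rule for Full Batches

A head-optimal in-processing step moves the backbone by $\gamma D(s)c$, where $\|s\|_1\le 1$, $H^\top s=0$, $\|c\|=1$, and $\gamma\ge0$. By Lemma 1, neither $q(s)$ nor $q(-s)$ moves the head. We use the first while the head points along $c$, and the second while it points along $-c$.

**Theorem 1.** *Suppose Assumption 1 holds, and fix any $\eta>0$. Let $\theta$ be interior, $\|s\|_1\le1$, $H(\theta)^\top s=0$, and $\|c\|=1$. For all sufficiently small $\gamma>0$, there are three weighted full-batch steps that take $(0,\theta)$ to*
$$\big(0,\;\theta+\gamma D(s)c+O(\gamma^2)\big).$$
*The threshold on $\gamma$ and the implied constant depend only on $\eta,G,\rho,r$.*

The proof is in Sec. A.1. The head returns exactly to zero, so the rule can be repeated.

### 3.2 Update Rule for Minibatches

With minibatches, one step perturbs the head by about $\eta$, so the head must make larger and slower excursions. Put $\delta=\eta^{1/3}$. A *cycle* of FlipBatch keeps the head of size $O(\delta)$ and simulates time $\delta^2$ of the target path.

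Let $\theta$ be the backbone at the start of a cycle, let $H=H(\theta)$, and let $|B|\le\Lambda$. By overlap, choose probability vectors $\nu_k$ with $H^\top Y\nu_k=\rho Ge_k$ for $k=1,\dots,K$. Let $P$ have columns $P_k=Y\nu_k/(\rho G)$, so that $H^\top P=I$. Define
$$V=B-\tfrac12PH^\top B,\qquad \Lambda'=\Lambda\Big(1+\frac K{2\rho}\Big),\qquad U=\delta\sqrt{\frac{2\Lambda'}{\rho^3G}} .$$
The entries of $H^\top B$ are at most $G\Lambda$ in absolute value, so every column $V_k$ of $V$ has $\|V_k\|_1\le\Lambda'$. Thus Lemma 1 applies to
$$u_k=\rho GP_k\qquad\text{and}\qquad v_k=V_k/\Lambda'.$$

> **Algorithm 1: One cycle of FlipBatch.** Only the features stored at the start of the cycle are used.
>
> 1. Set the planned head $\alpha\leftarrow0$.
> 2. For $k=1,\dots,K$, run eight phases, with $s=u_k,\,v_k,\,-u_k,\,-v_k,\,-u_k,\,-v_k,\,u_k,\,v_k$ in turn. Each phase starts a clock at $0$ and repeats the following while the clock is below $U$:
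>    - Set $Z=\sum_iq_i(s)/\sigma_i(\alpha,\theta)$ and $p_i=q_i(s)/(Z\sigma_i(\alpha,\theta))$.
>    - Let the trainer take one step with distribution $p$.
>    - Add $(\eta/Z)H^\top Yq(s)$ to $\alpha$, and add $\eta/Z$ to the clock.
> 3. Run Steer$(0)$.
>
> **Steer$(a^\circ)$.** While the actual head satisfies $\|a^\circ-a\|>2\eta G/\rho$, let the trainer take one step with all probability on an example that maximizes $y_ih_i\cdot(a^\circ-a)$.

In each group of eight phases, the head traces a parallelogram and then its negative. The next lemma computes the effect of these figure eights without noise or discretization. Write
$$\tilde B=B-P\operatorname{sym}(H^\top B),$$
so that $\tilde B=B$ when $\operatorname{sym}(H^\top B)=0$.

**Lemma 2 (Ideal cycle).** *Start at $\alpha=0$, and follow $\alpha'=H^\top Yq(s)$ for time exactly $U$ in each phase. Then $\alpha$ returns to $0$, and*
$$\int D(Yq(s))\,\alpha\,dt=\delta^2F(\theta,\tilde B).$$

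**Lemma 3 (Actual cycle).** *Suppose Assumption 1 holds, $\theta$ is interior, $\|a\|\le2\eta G/\rho$, and $\eta$ is sufficiently small. Then Algorithm 1 takes $O(\delta^{-2})$ steps. Throughout, the head is $O(\delta)$ and the backbone is within $O(\delta^2)$ of $\theta$. The final state $(a^+,\theta^+)$ satisfies $\|a^+\|\le2\eta G/\rho$ and*
$$\theta^+=\theta+\delta^2F(\theta,\tilde B)+\xi,\qquad \|\mathbb E\xi\|=O(\delta^4),\qquad \mathbb E\|\xi\|^2=O(\delta^6).$$
*All constants depend only on $K,G,\rho,r,\Lambda$.*

These lemmas are proved in Secs. A.2 and A.3.

To follow a balanced path, FlipBatch runs $\lfloor T/\delta^2\rfloor$ cycles and ends with Steer$(\delta c)$, using newly computed features. The unit vector $c$ is the desired direction of the head, and it may be chosen after the last cycle. Cycle $j=0,1,\dots$ starts at backbone $\theta^{(j)}$ and obtains its drive in one of two ways.

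- *Replay.* Use the average of $B(t)$ over $[j\delta^2,(j+1)\delta^2]$.
- *Feedback.* Suppose $B(t)=\mathcal B(H(\bar\theta(t)))$, where $\theta\mapsto\mathcal B(H(\theta))$ is bounded by $\Lambda$ and $L$-Lipschitz on $\Theta$ in the norm $|\cdot|$. Use $\mathcal B(H(\theta^{(j)}))$.

With feedback, the target path is never computed.

**Theorem 2 (Simulation).** *Suppose Assumption 1 holds. Let $\bar\theta$ be a balanced path whose open $r$-neighborhood lies in $\Theta$. There is a constant $C$, depending only on $K,G,\rho,r,\Lambda,T$ and, for feedback, $L$, with the following property.*

*Let $\zeta\in(0,1)$ and $C\eta^{2/3}\le\sqrt\zeta$, and let $b\ge1$ be arbitrary. Start SGD with FlipBatch at $(0,\bar\theta(0))$. With probability at least $1-\zeta$, it ends after $N\le C\eta^{-4/3}$ steps, with*
$$\|\theta_N-\bar\theta(T)\|\le\frac{C\eta^{2/3}}{\sqrt\zeta},\qquad \big\|\eta^{-1/3}a_N-c\big\|\le C\eta^{2/3}.$$
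*In particular, for $\varepsilon\in(0,1]$, both errors can be made at most $\varepsilon$ with $N=O(\varepsilon^{-2}\zeta^{-1})$ steps.*

The proof is in Sec. A.4.

**Remark 1.** The number of examples, the depth, and the number of backbone parameters enter $C$ only through the listed constants. Each cycle costs the sampler one forward pass over the data, $O(K)$ linear feasibility problems, and arithmetic on the stored features. With feedback, it never needs a backbone gradient.

**Remark 2.** Feedback applies to every fixed strongly convex $C^2$ objective $R$. Indeed, Assumption 1 confines $H$ to a compact set of matrices of full column rank. On that set, the optimal head and the drive are Lipschitz functions of $H$ by the implicit function theorem.

## 4 Consequences and Limits

The proofs for this section are in Sec. A.5.

### 4.1 Predictions and Number of Steps

**Corollary 1.** *Let $(\bar a,\bar\theta)$ be a head-optimal run with $\bar a(T)\ne0$, and suppose Assumption 1 holds on the $r$-neighborhood of $\bar\theta$. Put $c=\bar a(T)/\|\bar a(T)\|$. After $O(\varepsilon^{-2}\zeta^{-1})$ steps, with probability at least $1-\zeta$, SGD with FlipBatch predicts the same label as the in-processing model at every input $x$ that satisfies the smoothness bounds and has*
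$$|c\cdot h(x;\bar\theta(T))|>2G\varepsilon .$$

The input $x$ need not be a training input. On any test distribution satisfying the smoothness bounds, the two models' accuracies differ by at most the probability of the excluded band. The same holds for their positive prediction rates within each group and label, using the conditional probability of the band. These rates determine all three disparities studied by Roh et al.

The constant in Theorem 2 grows exponentially with $T$. This dependence disappears if we only want to optimize the fairness objective.

**Proposition 1.** *Suppose Assumption 1 holds. Let $J(\theta)=\Phi(H(\theta))$, with $\Phi$ invariant as in Sec. 2. One example is $\Phi(H)=\min_aR(Ha)$ for $R$ as in Remark 2. Suppose that on $\Theta$, $J$ is bounded below, $\nabla J$ is $L$-Lipschitz, and $|\nabla\Phi|\le\Lambda$.*

*For small $\varepsilon$, take $\eta=\varepsilon^{3/2}$. Starting from a zero head, run $S=\lceil\varepsilon^{-3}\rceil$ cycles with drive $-\nabla\Phi$, halting early if $\theta^{(j)}$ is not interior. Let $\tau\le S$ be the number of cycles completed. The run takes $O(\varepsilon^{-4})$ steps, and*
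$$\frac1S\,\mathbb E\sum_{j<\tau}\|\nabla J(\theta^{(j)})\|^2\le C\big(1+J(\theta^{(0)})-\inf_\Theta J\big)\varepsilon^2,$$
*where $C$ depends only on $K,G,\rho,r,\Lambda,L$.*

The exponent $4$ is the same as in the standard guarantee for SGD with direct access to stochastic gradients of $J$ (Ghadimi and Lan, 2013).

### 4.2 Fine-tuning Models That Fit Their Training Set

A large network may eventually separate its training set. However, the examples that supply overlap need not be those in the objective. We can add *reserve* examples whose rows in $B(t)$ are zero. They change neither the target path nor its balance.

**Proposition 2.** *Fix a balanced path $\bar\theta$. Let $\mathcal D$ be a distribution of examples that satisfy the smoothness bounds on the $r$-neighborhood of the path. Suppose that for all $t$ and all unit vectors $v$,*
$$\Pr_{\mathcal D}\big[y\,v\cdot h(x;\bar\theta(t))\le-4\rho G\big]\ge\pi>0. \tag{5}$$
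*Draw, independently of the path and of each other,*
$$m'\ge\frac1\pi\left(K\log\frac3\rho+\log\Big(1+\frac{G\Lambda T}\rho\Big)+\log\frac1\zeta\right)$$
*reserve examples from $\mathcal D$. With probability at least $1-\zeta$, the enlarged data set satisfies overlap, with constant $\rho$, on the $\min(r,\rho)$-neighborhood of the path.*

*Moreover, (5) holds for some $\rho,\pi>0$ whenever $\Pr_{\mathcal D}[y\,v\cdot h(x;\bar\theta(t))<0]>0$ for all $t$ and all $v\neq0$.*

Thus a task on which linear probes make test errors gives the sampler what it needs, even when the training error is zero.

### 4.3 Necessity of Balance and Overlap

In the *unconstrained-features model* (Mixon et al., 2020), the features themselves are the backbone parameters. That is, $\theta=H$ and $F(\theta,B)=B$.

**Theorem 3.**

1. *Let $\bar H$ be a Lipschitz path in the unconstrained-features model. Suppose that for each $t$, there is a sequence of SGD runs from $(0,\bar H(0))$ with uniformly bounded iterates, with $N\eta^2\to0$, and with endpoints converging to $(0,\bar H(t))$. Then $\bar H$ is balanced, however the batches were selected.*
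2. *For any backbone satisfying the smoothness bounds, suppose a unit vector $v$ has $y_i\,v\cdot h_i(\theta)\ge\mu>0$ for all $i$ and all $\theta\in\Theta$. Any run that starts from a zero head, stays in $\Theta$, and keeps $\|a\|\le A$ moves the backbone by at most $GA^2/\mu$.*

The runs in Theorem 2 have $N\eta^2=O(\eta^{2/3})$ and a vanishing head. In this regime, therefore, balance characterizes exactly which overlapping paths of unconstrained features can be followed. In particular, head-optimality cannot simply be removed from our simulation. Ordinary joint gradient flow in this model has $(H^\top H)'=(aa^\top)'$, so it is unbalanced whenever its head moves.

## 5 Related Work

**Model fairness.** Our sampler uses the per-example framework in Sec. 2 of Roh et al. (2021). Abernethy et al. (2022) give guarantees for adaptive sampling with convex min-max objectives. Zeng et al. (2024) show that resampling groups recovers fair Bayes-optimal classifiers for certain disparity measures. These results concern particular criteria and rely on convexity or optimal prediction. Agarwal et al. (2018) and Maheshwari and Perrot (2023) handle broad families of group constraints, but their learners receive changed labels or signed weights. Our theorems concern the iterates of an unmodified nonconvex trainer.

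**Batch selection.** Zhai et al. (2023) show, for linear models and very wide networks, that weights converging to positive limits yield essentially the model obtained by ordinary training. There is no conflict with our results: our weights keep oscillating, and our features overlap.

The closest work on steering by selection is iterative machine teaching (Liu et al., 2017), which gives guarantees for linear learners, and the data-ordering attacks of Shumailov et al. (2021). Those attacks search for a natural batch whose gradient approximates a desired one. FlipBatch also realizes directions that no single batch approximates. LeDoux (2026) studies data order empirically as a learning signal. *Lost in Discretization* (2027) proves local reachability near a stationary point, within a level set of conserved quantities, by varying positive example weights. Theorem 2 follows entire training paths for arbitrary smooth backbones and bounds the number of minibatch steps.

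**Techniques.** Producing motion from closed loops of inputs is classical in nonholonomic control (Brockett, 1982; Murray and Sastry, 1993), and each parallelogram in Algorithm 1 is such a loop. Zhao et al. (2025) apply geometric control theory to training dynamics. What we add is the reversal of the head, which cancels the drift forced by nonnegative weights under a condition in only $K$ dimensions. The invariant in Theorem 3 is the known balancedness of adjacent layers (Du et al., 2018).

## 6 Conclusion

When a smooth binary classifier is fine-tuned from a zero head and its features overlap, batch selection can reproduce head-optimal in-processing for any differentiable fairness criterion of the logits. Accuracy $\varepsilon$ costs $O(\varepsilon^{-2})$ steps of plain SGD. Nothing in the proof requires the simulated objective to be benign, so an audit of a training pipeline should cover its sampler as well as its data and loss. Extensions to softmax heads, Adam, and large heads remain open.

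## A Appendix – Theory

### A.1 Proof for Theorem 1

We first show that a small change of weights places the head exactly. Consider a state $(a,\theta')$ with $\|a\|=O(\gamma)$ and $\|\theta'-\theta\|=O(\gamma)$, and a target head $a^\circ=O(\gamma)$. Let $q^0\ge0$ satisfy $1\le\|q^0\|_1\le2$ and $H(\theta)^\top Yq^0=0$.

Write $H'=H(\theta')$. Then $H'^\top Yq^0=O(\gamma)$. By overlap at $\theta'$, we can add nonnegative weights of total mass $O(\gamma)$ to obtain $q^1$ with $H'^\top Yq^1=0$.

Let $\ell=\|a^\circ-a\|$. If $\ell=0$, take $q=q^1$. Otherwise, choose a probability vector $\nu$ with $H'^\top Y\nu=\rho G(a^\circ-a)/\ell$, and take
$$q=q^1+\beta\nu,\qquad \beta=\frac{\ell\,Z(q^1)}{\eta\rho G-\ell\,Z(\nu)}.$$
Here $Z$ is evaluated at $(a,\theta')$. For small $\gamma$, we have $0\le\beta=O(\gamma)$. Since $Z$ is linear, $\eta\beta\rho G=\ell Z(q)$. By (2), the new head is exactly $a^\circ$.

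Also, $\sigma_i=\frac12+O(\gamma)$, so $Z(q)=2\|q^0\|_1+O(\gamma)$. The backbone therefore moves by
$$\frac{\eta}{2\|q^0\|_1}D(Yq^0)\,a+O(\gamma^2), \tag{6}$$
with $D$ evaluated at $\theta$.

Because $H^\top s=0$, Lemma 1 allows $q^0=q(\pm s)$. Put
$$a^\pm=\pm\frac{2\gamma\|q(\pm s)\|_1}{\eta\rho}\,c,$$
and take three steps with
$$(q^0,a^\circ)=(q(s),a^+),\quad(q(s),a^-),\quad(q(-s),0).$$
The first step leaves the backbone fixed, since the head is zero. By (6) and Lemma 1, the other two move it by
$$\frac\gamma\rho D\big(Y(q(s)-q(-s))\big)c+O(\gamma^2)=\gamma D(s)c+O(\gamma^2).\qquad∎$$

### A.2 Proof for Lemma 2

Fix $k$, and write $u=u_k$ and $v=v_k$. Put
$$A_u=\tfrac{U\rho}2H^\top u,\qquad A_v=\tfrac{U\rho}2H^\top v .$$
By Lemma 1, in the first four phases the head travels through $0,\ A_u,\ A_u+A_v,\ A_v,\ 0$. Its averages over these phases are
$$\tfrac12A_u,\qquad A_u+\tfrac12A_v,\qquad \tfrac12A_u+A_v,\qquad \tfrac12A_v .$$

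In the last four phases, both $s$ and the head are negated. A phase with vector $s$ and average head $\bar\alpha$, together with its negated copy, contributes
$$U\big(D(Yq(s))-D(Yq(-s))\big)\bar\alpha=U\rho\,D(s)\bar\alpha .$$
The eight phases thus contribute
$$U\rho\big(D(v)A_u-D(u)A_v\big)=\tfrac12U^2\rho^2\,F\big(\theta,(vu^\top-uv^\top)H\big).$$

Summing over $k$ and substituting the definitions of $u_k,v_k,U$ gives
$$\delta^2F\big(\theta,(VP^\top-PV^\top)H\big).$$
Let $S=H^\top B$. Since $P^\top H=I$, we have $V^\top H=\frac12S^\top$. Hence
$$(VP^\top-PV^\top)H=B-\tfrac12PS-\tfrac12PS^\top=\tilde B.\qquad∎$$

### A.3 Proof for Lemma 3

Recall that $\eta=\delta^3$. The pathwise bounds below are proved by induction on the step. They keep the backbone within $O(\delta^2)<r/2$ of $\theta$, so Assumption 1 applies throughout.

**Steering.** Suppose Steer$(a^\circ)$ starts with $a,a^\circ=O(\delta)$, and with the backbone within $O(\delta^2)$ of the point where the features were stored. Write $e=a^\circ-a$, with initial value $e_0$. We claim that
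$$\#\text{steps}\le\frac{16\|e_0\|}{\eta\rho G},\qquad \text{backbone displacement}\le\frac{16}{\rho}\|e_0\|\big(\|a^\circ\|+\|e_0\|\big). \tag{7}$$

The displacement bound is $O(\delta^2)$. While it holds, the current feature $h'$ of the selected example is within $\rho G/2$ of its stored feature. Overlap then gives $y\,h'\cdot e\ge\rho G\|e\|/2$. While $\|e\|\le\|e_0\|$, the head is $O(\delta)$, so $\frac14\le\sigma\le1$. If $\|e\|>2\eta G/\rho$, the next error $e'$ satisfies
$$\|e'\|^2\le\|e\|^2-\eta\sigma\rho G\|e\|+\eta^2\sigma^2G^2\le\|e\|^2-\tfrac18\eta\rho G\|e\| .$$
Thus $\|e'\|\le\|e\|-\eta\rho G/16$. Each step moves the backbone by at most $\eta G(\|a^\circ\|+\|e_0\|)$. This closes the induction and proves (7).

**The plan.** Number the steps in line 2 of Algorithm 1 by $t=0,\dots,M-1$. Let $q_t$ be the weights, $\alpha_t$ the planned head, and $\kappa_t=\eta/Z_t$ the clock increment. These quantities and $M$ are deterministic given the start of the cycle.

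Since $Z_t\ge\|q_t\|_1\ge1$, we have $\kappa_t\le\eta$. The total clock time is at most $8K(U+\eta)$, so $\alpha_t=O(\delta)$. For small $\delta$, this gives $\sigma_i(\alpha_t,\theta)\ge\frac14$, hence $Z_t\le8$ and $\kappa_t\ge\eta/8$. Therefore
$$M=O(\delta^{-2}),\qquad \eta M=O(\delta),\qquad \eta\sqrt M=O(\delta^2). \tag{8}$$

Each phase has a clock length $U'\in[U,U+\eta]$. At the start of each phase, the planned head is therefore within $O(\eta)$ of its ideal value. Likewise $\alpha_M=O(\eta)$. Within a phase with weights $q$,
$$\sum_t\kappa_t\alpha_t=U'\alpha_{\rm start}+\tfrac12\Big(U'^2-\sum_t\kappa_t^2\Big)H^\top Yq .$$
Since $\sum_t\kappa_t^2\le\eta U'$, this differs from the ideal integral by $O(\eta\delta)$. Lemma 2 now gives
$$\sum_{t<M}\kappa_tD(Yq_t)\alpha_t=\delta^2F(\theta,\tilde B)+O(\delta^4). \tag{9}$$

**The head.** Let $(a_t,\theta_t)$ be the actual iterates. By (1) and (8), on every sample path,
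$$\|a_t\|\le\|a_0\|+\eta GM=O(\delta),\qquad \|\theta_t-\theta\|\le\eta G\sum_{l<t}\|a_l\|=O(\delta^2).$$

Put $d_t=a_t-\alpha_t$. The logistic function is $\frac14$-Lipschitz, so
$$|\sigma_i(a_t,\theta_t)-\sigma_i(\alpha_t,\theta)|=O(\|d_t\|+\delta^3).$$
By construction, $\eta\,p_{t,i}\,\sigma_i(\alpha_t,\theta)=\kappa_tq_{t,i}$. Let $\mathbb E_t$ denote expectation conditional on the past. Smoothness gives
$$\mathbb E_t[d_{t+1}-d_t]=\eta\,O(\|d_t\|+\delta^2), \tag{10}$$
$$\mathbb E_t[\theta_{t+1}-\theta_t]=\kappa_tD(Yq_t)a_t+\eta\delta\,O(\|d_t\|+\delta^2). \tag{11}$$

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The centered increments of $d_t$ are martingale differences of norm at most $2\eta G$. Hence their partial sums have $L^2$ norm $O(\eta\sqrt M)$. Since $d_0=O(\delta^3)$, equations (8) and (10) give
$$\max_t\|d_t\|_{L^2}\le O(\delta^2)+O(\delta)\max_t\|d_t\|_{L^2}.$$
For small $\delta$, the last term can be absorbed. Summing the expectations in (10) then yields the second of the two bounds
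$$\max_t\|d_t\|_{L^2}=O(\delta^2),\qquad \max_t\|\mathbb Ed_t\|=O(\delta^3). \tag{12}$$

**The backbone.** By (9) and (11), the error $\xi$ is the sum of a deterministic $O(\delta^4)$ term and the following four terms.

1. The sum $\sum_t\kappa_tD(Yq_t)d_t$. Its coefficients are deterministic and have total norm $O(\delta)$. By (12), its mean is $O(\delta^4)$ and its $L^2$ norm is $O(\delta^3)$.
2. The sum of the remainders in (11). Its $L^2$ norm is $O(\eta M\cdot\delta\cdot\delta^2)=O(\delta^4)$.
3. The martingale part of $\theta_M-\theta$. Its increments are $O(\eta\delta)$. Its mean is zero and its $L^2$ norm is $O(\eta\delta\sqrt M)=O(\delta^3)$.
4. The displacement during Steer$(0)$, which is $O(\|a_M\|^2)$ by (7). We have $\|a_M\|=O(\delta)$ on every path. We also have $\|a_M\|_{L^2}=O(\delta^2)$, by (12) and $\alpha_M=O(\eta)$. So this term has mean $O(\delta^4)$ and $L^2$ norm $O(\delta^3)$.

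Both bounds on $\xi$ follow. By (7), steering takes $O(\delta/\eta)=O(\delta^{-2})$ further steps, and its stopping rule gives the bound on $a^+$. ∎

### A.4 Proof for Theorem 2

Put $S=\lfloor T/\delta^2\rfloor$, $t_j=j\delta^2$, and $\Delta_j=\theta^{(j)}-\bar\theta(t_j)$. Let $\tau$ be the first $j\le S$ with $\|\Delta_j\|>r/2$, or $S$ if there is none. For $j<\tau$, the point $\theta^{(j)}$ is interior and the head has norm at most $2\eta G/\rho$. Thus Lemma 3 applies conditionally on the past.

The target path has speed at most $G\Lambda$. For $t\in[t_j,t_{j+1}]$, we therefore have
$$\|\theta^{(j)}-\bar\theta(t)\|=O(\|\Delta_j\|+\delta^2).$$
Let $\bar B_j$ be the average of $B(t)$ on this interval. Averaging the balance equation in (3) gives
$$\operatorname{sym}\big(H(\theta^{(j)})^\top\bar B_j\big)=O(\|\Delta_j\|+\delta^2).$$

With replay, the drive of cycle $j$ equals $\bar B_j$. With feedback, it differs from $\bar B_j$ by $O(\|\Delta_j\|+\delta^2)$. The columns of $P$ have $\ell_1$ norm $1/(\rho G)$. In both cases, it follows that the corrected drive $\tilde B_j$ of this cycle satisfies
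$$|\tilde B_j-\bar B_j|=O(\|\Delta_j\|+\delta^2).$$
Smoothness also gives
$$\bar\theta(t_{j+1})-\bar\theta(t_j)=\delta^2F(\theta^{(j)},\bar B_j)+\delta^2O(\|\Delta_j\|+\delta^2).$$

Subtracting this from the update in Lemma 3 yields, for $j<\tau$,
$$\Delta_{j+1}=\Delta_j+O(\delta^2\|\Delta_j\|+\delta^4)+\xi_j',$$
where $\xi_j'$ has conditional mean zero and conditional second moment $O(\delta^6)$.

Let $W=\max_{j\le S}\|\sum_{l<\min(j,\tau)}\xi_l'\|$. Doob's inequality gives
$$\mathbb EW^2=O(S\delta^6)=O(\delta^4).$$
Since $\Delta_0=0$ and $S\delta^2\le T$, the discrete Gronwall inequality gives
$$\max_{j\le\tau}\|\Delta_j\|=O(\delta^2+W).$$
By Markov's inequality, this maximum is at most $C_1\delta^2/\sqrt\zeta$ with probability at least $1-\zeta$, for a constant $C_1$.

Choose $C$ so large that $C\delta^2\le\sqrt\zeta$ makes this bound smaller than $r/2$, and makes $\delta$ small enough for Lemma 3. On the event just described, $\tau=S$ and $\theta^{(S)}$ is interior.

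We have $\|\bar\theta(T)-\bar\theta(t_S)\|=O(\delta^2)$. By (7), the final call to Steer$(\delta c)$ takes $O(\delta^{-2})$ steps and moves the backbone by $O(\delta^2)$. It ends with $\|a_N-\delta c\|=O(\delta^3)$. The total number of steps is $O((S+1)\delta^{-2})=O(\delta^{-4})$. Substituting $\delta=\eta^{1/3}$ and enlarging $C$ proves the bounds. The last claim follows by taking $\eta^{2/3}=\varepsilon\sqrt\zeta/C$. ∎

### A.5 Proofs for Sec. 4

**Corollary 1.** The run is balanced by Sec. 2. When both errors in Theorem 2 are at most $\varepsilon$,
$$\big|\delta^{-1}a_N\cdot h(x;\theta_N)-c\cdot h(x;\bar\theta(T))\big|\le2G\varepsilon .$$
Outside the stated band, the two logits therefore have the same sign. ∎

**Proposition 1.** Here $\delta^2=\varepsilon$. Let $g=\nabla J(\theta^{(j)})$ for $j<\tau$. Invariance of $\Phi$ gives $\tilde B=B$, and the chain rule gives $F(\theta^{(j)},B)=-g$. The cycle stays in a ball contained in $\Theta$. By smoothness of $J$ and Lemma 3, conditionally on the past,
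$$\mathbb EJ(\theta^{(j+1)})\le J(\theta^{(j)})-\delta^2\|g\|^2+C_2\delta^4\|g\|+L\delta^4\|g\|^2+C_2\delta^6$$
for a constant $C_2$. We have $C_2\delta^4\|g\|\le\frac14\delta^2\|g\|^2+C_2^2\delta^6$, and $L\delta^2\le\frac14$ for small $\varepsilon$. Hence
$$\mathbb EJ(\theta^{(j+1)})\le J(\theta^{(j)})-\tfrac12\delta^2\|g\|^2+O(\delta^6).$$
Sum up to the stopping time $\tau$, take expectations, and divide by $S\delta^2/2$. This gives the stated bound. There are at most $S$ cycles of $O(\varepsilon^{-1})$ steps each. ∎

**Proposition 2.** Take a $\rho$-net of the unit sphere with at most $(3/\rho)^K$ points. Take a grid on $[0,T]$ with spacing $\rho/(G\Lambda)$, which has at most $1+G\Lambda T/\rho$ points.

Fix a net point $v$ and a grid time $t$. By (5) applied to $-v$, the probability that no reserve example has $y\,v\cdot h(x;\bar\theta(t))\ge4\rho G$ is at most $e^{-\pi m'}$. By a union bound, with probability at least $1-\zeta$, every such pair has an example of this kind.

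Moving from a net point to an arbitrary unit vector loses at most $\rho G$. So does moving from a grid time to an arbitrary time, and so does moving a distance $\min(r,\rho)$ from the path. A margin of $\rho G$ remains in every direction, which is overlap.

For the last claim, fix $t$ and a unit vector $v$. For some $\rho'>0$, the event $y\,v\cdot h(x;\bar\theta(t))\le-8\rho'G$ has positive probability. By the uniform Lipschitz bounds, the same examples satisfy the bound $-4\rho'G$ for all nearby pairs $(t,v)$. Cover the compact set of pairs by finitely many such neighborhoods, and take the smallest margin and the smallest probability. ∎

**Theorem 3.** For part 1, equation (1) shows that every step has the form
$$H^+=H+\eta\,ua^\top,\qquad a^+=a+\eta H^\top u$$
for some $u$ with $\|u\|_1\le1$. The first-order terms in the change of $H^\top H-aa^\top$ cancel, leaving
$$\eta^2\big(\|u\|^2aa^\top-H^\top uu^\top H\big).$$
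With bounded iterates, the total change over a run is $O(N\eta^2)$, which tends to zero. Hence $\bar H(t)^\top\bar H(t)=\bar H(0)^\top\bar H(0)$ for all $t$. Differentiating gives $\operatorname{sym}(\bar H^\top\bar H')=0$ almost everywhere. This is (3) with $B=\bar H'$.

For part 2, let $\omega_t$ be $\eta$ times the batch average of $\sigma_i$ at step $t$. By (1), this step increases $v\cdot a$ by at least $\mu\omega_t$, and moves the backbone by at most $GA\omega_t$. Since $a_0=0$ and $v\cdot a_N\le A$, we have $\sum_t\omega_t\le A/\mu$. The total displacement is therefore at most $GA^2/\mu$. ∎
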